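\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\wbar}{\bar w}
\newcommand{\Tint}{\Theta_k^{\mathrm{int}}}
\newcommand{\Tpool}{\Theta_k^{\mathrm{pool}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Sharp Identification from Many Calibrated LLMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Panels of language models are often used to measure the prevalence of a label that nobody observes. Chen, Rambachan, and Tamer (2026) characterize the sharp identified set when one score has calibrated sensitivity and specificity. We extend their theorem to any number $J$ of arbitrarily dependent calibrated scores, and we find the unique smallest family of weighted scores whose rearrangement inequalities always give the sharp set. For binary reports, unweighted counts over subsets of models suffice if and only if $J\le3$, and the smallest family has $2^{(1+o(1))J^2}$ members. We then determine exactly what can be lost when models are examined $k$ at a time. Intersecting the sharp sets of all sub-panels leaves a worst-case calibration deficit $\kappa_k\sim(8\pi k)^{-1/2}$. Using the same sub-panel distributions jointly leaves $e_k\sim\beta/(2k)$, where $\beta=0.2801\ldots$ is Bernstein's constant. Both values are exact for every $k$. When the calibration holds with margin $s$, the worst-case errors in the prevalence bounds have orders $\min\{1,1/(s\sqrt k)\}$ and $\min\{1,1/(sk)\}$.
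\end{abstract}

\section{Introduction}

Researchers who label text with large language models (LLMs) often consult several of them. Validation data give a lower bound on the sensitivity and specificity of each model, but say little about how the errors of different models move together. The target is the prevalence
\[
\theta=\Prob(X^*=1)
\]
of an unobserved label $X^*\in\{0,1\}$.

\citet[Theorem~3]{CRT}, henceforth CRT, solve this problem for one calibrated score. They show that $\theta$ is feasible exactly when the highest-scoring share $\theta$ of the population carries enough of the score. For several scores they offer two options: intersect the one-score sets, which is valid but need not be sharp, or solve a linear program over the joint law. This leaves two questions. Which inequalities describe the sharp set of a panel? And how much of its identifying content can be recovered from small groups of models? Table~\ref{tab:results} summarizes our answers.

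\begin{table}[ht]
\centering\small
\caption{Worst-case loss by the information used}\label{tab:results}
\begin{tabular}{lcc}
\toprule
Information used & Calibration deficit & Order of endpoint error\\
\midrule
One score at a time & $1/4$ & $1$\\
$k$ scores at a time, sets intersected & $\kappa_k\sim(8\pi k)^{-1/2}$ & $\min\{1,1/(s\sqrt k)\}$\\
$k$ scores at a time, laws pooled & $e_k\sim\beta/(2k)$ & $\min\{1,1/(sk)\}$\\
All critical weighted scores & $0$ & $0$\\
\bottomrule
\end{tabular}

\smallskip
\footnotesize Notes: the deficit and the margin $s$ are defined in Section~\ref{sec:framework}. Worst cases are over panels of all sizes.
\end{table}

\paragraph{Paper Contributions}
Passing from the linear program to a continuum of weighted scores is a familiar duality step, and we claim no novelty for it. The following results are, as far as we know, new.
\begin{enumerate}[leftmargin=1.6em,itemsep=1pt]
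\item A minimal characterization of the sharp set for any number of scores (Theorem~\ref{thm:sharp}). It uses a finite family of \emph{critical} weights and reduces to CRT's theorem when $J=1$. Omitting any one weight can turn point identification into an interval, even with nearly perfect reporters.
\item For binary reporters, a closed form when $J\le3$, the exponent of the number of weights needed for sharpness (Corollary~\ref{cor:binary}), and the order of the exponent needed for approximate sharpness (Proposition~\ref{prop:number}).
\item The exact worst-case cost of working with $k$ scores at a time, for every $k$ (Theorem~\ref{thm:exact}). CRT observe that the intersection of the one-reporter sets is sharp given the marginals. The corresponding statement fails for every $k\ge2$.
\item Upper and lower bounds of matching order for the resulting error in the endpoints (Theorem~\ref{thm:endpoints}).
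\end{enumerate}
In a four-model example in Section~\ref{sec:illustration}, the one-score sets intersect in $[1/4,2/3]$. Adding the vote count of every subset of models gives $[2/5,3/5]$. One further critical weight shows that $\theta=1/2$.

\section{Relation to the literature}

\emph{Misclassification and dependent reporters.} Our model is that of CRT, which belongs to the tradition of \citet{HM} and \citet{Molinari}. Unlike the latent-class model of \citet{DS}, it does not assume conditional independence. \citet{BF} use duality to turn accuracy bounds for dependent classifiers into an optimal weighted vote. Proposition~\ref{prop:dual} applies the same idea to prevalence. \citet{Polo} bound the performance of a classifier from weak labels under a given label model.

\emph{Minimal systems of inequalities.} Our critical weights play the role of the core-determining classes of \citet{GH}; \citet{Song} find a non-redundant system for categorical instrumental variables. The convex body behind our inequalities is the lift zonoid of \citet{KM}, and the sufficiency half of Theorem~\ref{thm:sharp} adapts the classical description of the facets of a zonotope. The necessity half shows that each weight still matters after projection onto the scalar $\theta$. Our count of the weights is a consequence of \citet{Tikh} and parallels the count of threshold functions by \citet{Zuev}.

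\emph{Sampling and moment matching.} The $k^{-1/2}$ upper bound uses Maurey's sampling argument \citep{Pisier} and resembles the dimension-free Helly theorem of \citet{ABMT}. The $k^{-1}$ bound uses the duality between moment matching and polynomial approximation, as in \citet{CL}. The contrast between these two rates is known for mixtures of binomials \citep{TKV}. \citet{Liu} and \citet{Lin} use such mixtures to study what a few repeated LLM answers reveal about voting accuracy. In those papers the answers are independent given an item-level success probability, and the target is its distribution or a functional of it. We borrow binomial mixtures for a lower bound. Our upper bounds cover heterogeneous reporters with unrestricted dependence.

\section{Framework and duality}\label{sec:framework}

\subsection{Scores and calibration}

Each item has a score vector $w=(w_1,\dots,w_J)\in[0,1]^J$ with a finitely supported law $P$ and means $\wbar_j$. A score may be one model's answer, its share of positive answers over repeated prompts, or any other function of the responses. We maintain
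\begin{equation}\label{eq:cal}
\E[w_j\mid X^*=1]\ge a_j,\qquad \E[1-w_j\mid X^*=0]\ge b_j,\qquad j=1,\dots,J,
\end{equation}
with $a_j,b_j\in(0,1]$. A restriction is void if its conditioning event is null. We call $(P,a,b)$ a \emph{panel}, and a \emph{binary} panel if $w\in\{0,1\}^J$. The sharp set $\Theta=\Theta(P,a,b)$ collects the prevalences of all joint laws of $(X^*,w)$ that satisfy \eqref{eq:cal} and have $w\sim P$.

Write $\eta=\Prob(X^*=1\mid w)$. Below, $\eta$ always takes values in $[0,1]$. If $\E\eta=\theta$, then \eqref{eq:cal} is equivalent to
\begin{equation}\label{eq:g}
\E[w_j\eta]\ \ge\ g_j(\theta):=\max\{a_j\theta,\ \wbar_j-(1-b_j)(1-\theta)\},\qquad j=1,\dots,J.
\end{equation}
Define the \emph{calibration deficit}
\[
D(\theta)=\min_{\eta:\,\E\eta=\theta}\ \max_j\ \{g_j(\theta)-\E[w_j\eta]\},
\]
so that $\Theta=\{\theta\in[0,1]:D(\theta)\le0\}$. For $0<\theta<1$, the inequality $D(\theta)\le\varepsilon$ says that $\theta$ becomes feasible when every $a_j$ is lowered by $\varepsilon/\theta$ and every $b_j$ by $\varepsilon/(1-\theta)$.

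A panel has \emph{margin} $s>0$ if $\min_\theta D(\theta)\le-s$. Conservative calibration produces a margin. If the true prevalence is $\theta_0\in(0,1)$ and all the inequalities in \eqref{eq:cal} have slack $\sigma>0$, we may take $s=\sigma\min\{\theta_0,1-\theta_0\}$.

\subsection{Weighted rearrangement inequalities}

Let $\Delta$ be the probability simplex in $\R^J$. For $\lambda\in\Delta$, CRT's rearrangement function of the score $\lambda'w$ is
\begin{equation}\label{eq:W}
W^+_\lambda(\theta)=\max_{\eta:\,\E\eta=\theta}\E[(\lambda'w)\eta]
=\min_{t\in[0,1]}\{t\theta+\E(\lambda'w-t)_+\}.
\end{equation}
The second expression is the formula of \citet{RU}. To see it, put $Z=\lambda'w$ and note that
\begin{equation}\label{eq:gap}
t\theta+\E(Z-t)_+-\E[Z\eta]=\E[(Z-t)_+(1-\eta)+(t-Z)_+\eta]\ge0.
\end{equation}
The right side vanishes for a suitable $\eta$ of mean $\theta$ exactly when $\Prob(Z>t)\le\theta\le\Prob(Z\ge t)$. Such a $t$ exists, and it attains the minimum in \eqref{eq:W}. For a family $\Lambda\subseteq\Delta$, put
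\[
\Theta_\Lambda=\{\theta\in[0,1]:\ W^+_\lambda(\theta)\ge\lambda'g(\theta)\ \text{ for all }\lambda\in\Lambda\}.
\]

\begin{proposition}[Duality]\label{prop:dual}
\textup{(i)} $D(\theta)=\max_{\lambda\in\Delta}\{\lambda'g(\theta)-W^+_\lambda(\theta)\}$. Hence $D$ is continuous and convex, and $\Theta=\Theta_\Delta$ is a closed interval, possibly empty.
\textup{(ii)} If $P$ is exchangeable and $(a_j,b_j)$ does not depend on $j$, equal weights attain the maximum.
\textup{(iii)} If the panel has margin $s$ and $D(\theta)\le\varepsilon$ with $\varepsilon\ge0$, then $\dist(\theta,\Theta)\le\varepsilon/(\varepsilon+s)$.
\end{proposition}

\begin{proof}
(i) Write the maximum over $j$ as a maximum over $\Delta$ and apply the minimax theorem. By \eqref{eq:W}, $\lambda'g(\theta)-W^+_\lambda(\theta)$ is jointly continuous, convex in $\theta$, and concave in $\lambda$. (ii) This concave function of $\lambda$ is invariant under permutations, so we may average a maximizer over them. (iii) If $D(\theta_1)\le-s$, convexity puts $(s\theta+\varepsilon\theta_1)/(s+\varepsilon)$ in $\Theta$.
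\end{proof}

\begin{remark}[The one-score theorem is not enough]
One could apply CRT's theorem to every score $\lambda'w$, with constants $(\lambda'a,\lambda'b)$, and intersect. This is not sharp, because it never combines one model's sensitivity with another's specificity. Let $w$ be uniform on $\{0,1\}^2$, $a=(0.9,0.55)$, and $b=(0.6,0.6)$. List $\eta$ in the order $00,01,10,11$. At $\theta=5/9$, the choice $(0,\frac29,1,1)$ meets both sensitivity bounds, and $(0,\frac{11}{18},\frac{11}{18},1)$ meets both specificity bounds. So $5/9$ lies in every one-score set. Yet feasibility requires $0.9\theta+(0.1+0.4\theta)\le\E[(w_1+w_2)\eta]\le\theta+\frac14$, that is, $\theta\le1/2$.
\end{remark}

\section{Identification by joint calibration}

\subsection{Sharpness: the critical weights}

Suppose score $j$ takes values in a finite set $\calV_j$ with $\{0,1\}\subseteq\calV_j\subset[0,1]$. Some values may have probability zero. Write $\calV=\prod_j\calV_j$ and $\calV_S=\prod_{j\in S}\calV_j$.

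Call $\lambda\in\Delta$, with support $S$, \emph{critical} if $\sum_{j\in S}\lambda_jv_j$ takes the same value at $|S|$ affinely independent points $v\in\calV_S$. In words, the weights are determined by the response patterns that they tie. The set $\Lambda(\calV)$ of critical weights is therefore finite. It contains the unit vectors, and it does not depend on $(P,a,b)$.

\begin{theorem}[The sharp set and its minimal description]\label{thm:sharp}
\textup{(i)} For every panel supported in $\calV$,
\[
\Theta=\Bigl\{\theta\in[0,1]:\ W^+_\lambda(\theta)\ge\sum_j\lambda_j\max\{a_j\theta,\ \wbar_j-(1-b_j)(1-\theta)\}\ \ \forall\lambda\in\Lambda(\calV)\Bigr\}.
\]
\textup{(ii)} Let $\lambda^*\in\Lambda(\calV)$ and $\delta>0$. There is a panel with full support on $\calV$ and all $a_j,b_j>1-\delta$ for which $\Theta$ is a single point of $(0,1)$, while $\Theta_\Lambda$ contains a neighborhood of that point for every closed $\Lambda\subseteq\Delta$ omitting $\lambda^*$.

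Consequently, a closed family $\Lambda$ gives the sharp set for every panel on $\calV$ if and only if $\Lambda\supseteq\Lambda(\calV)$.
\end{theorem}

\begin{proof}
(i) Fix $\theta$. By Proposition~\ref{prop:dual} and \eqref{eq:W},
\begin{equation}\label{eq:D}
D(\theta)=\max_{(\lambda,t)\in\Delta\times[0,1]}\{\lambda'g(\theta)-t\theta-\E(\lambda'w-t)_+\}.
\end{equation}
The hyperplanes $\lambda'v=t$, $v\in\calV$, cut the domain into polytopes on which the objective is affine. They include the boundaries $t=0$ and $t=1$, because $\calV$ contains the all-zero and all-one vectors. The maximum is attained at a vertex $(\lambda,t)$ of one of these polytopes.

Let $S$ be the support of this $\lambda$, and let $H=\{v\in\calV_S:\lambda_S'v=t\}$. If $\lambda$ is not critical, the vectors $(v,-1)$, $v\in H$, have rank at most $|S|-1$. There is then a nonzero $(d,\tau)\in\R^S\times\R$ with $\sum_jd_j=0$ and $d'v=\tau$ for all $v\in H$. A small move from $(\lambda,t)$ in either direction $\pm(d,\tau)$ preserves every active constraint and every strict inequality. This is impossible at a vertex. So a critical weight attains $D(\theta)$, which proves (i).

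(ii) Let $S$ be the support of $\lambda^*$ and let $Z=\lambda^{*\prime}w$. If $|S|=1$, put $t=1/2$. Otherwise let $t$ be the common value at the $|S|$ tied points. Then $0<t<1$, since each of the values $0$ and $1$ is taken at only one point of $\calV_S$.

Let $P$ put mass $(1-\zeta)/2$ on each of the all-zero and all-one vectors and spread the remaining mass $\zeta>0$ uniformly over $\calV$. Let $\eta^*$ equal $1$, $1/2$, or $0$ according as $Z>t$, $Z=t$, or $Z<t$. Put $\theta^*=\E\eta^*\in(0,1)$. For $j\in S$, let $(a_j,b_j)$ be the sensitivity and specificity of $w_j$ under $\eta^*$. For $j\notin S$, use those values minus $\zeta$. All the constants tend to one as $\zeta\to0$, so we fix $\zeta$ small enough that they exceed $\max\{0,1-\delta\}$. By construction,
\begin{equation}\label{eq:tight}
g_j(\theta^*)\le\E[w_j\eta^*],\quad\text{with equality if and only if }j\in S.
\end{equation}
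In particular $\theta^*\in\Theta$.

Under $\eta^*$, the conditional means $\mu_z=\E[Z\mid X^*=z]$ satisfy $\mu_0<t<\mu_1$, and $\E(Z-t)_+=(\mu_1-t)\theta^*$. Also $\lambda^{*\prime}g(\theta)\ge\max\{\mu_1\theta,\ \mu_1\theta^*+\mu_0(\theta-\theta^*)\}$. Substituting $(\lambda^*,t)$ in \eqref{eq:D} gives
\[
D(\theta)\ge\max\{(\mu_1-t)(\theta-\theta^*),\ (\mu_0-t)(\theta-\theta^*)\}>0\qquad(\theta\ne\theta^*).
\]
Hence $\Theta=\{\theta^*\}$.

For any $\lambda\in\Delta$ we have $\lambda'g(\theta^*)\le\E[(\lambda'w)\eta^*]\le W^+_\lambda(\theta^*)$. Suppose both inequalities are equalities. By \eqref{eq:tight}, $\lambda$ is supported in $S$, so $\lambda=\lambda^*$ if $|S|=1$. In general, \eqref{eq:gap} and full support force $\lambda'v$ to be constant on $\{v:\eta^*(v)=1/2\}$. If $|S|\ge2$, then $\lambda_S$ is orthogonal to the $|S|-1$ independent differences of the tied points, and again $\lambda=\lambda^*$.

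Thus every other weight has strictly positive slack at $\theta^*$. If $\Lambda$ is closed and omits $\lambda^*$, compactness and joint continuity keep all its inequalities valid near $\theta^*$.
\end{proof}

\begin{remark}[Calibrated events]
Part (i) uses nothing about $g(\theta)$ except that it is a vector. It therefore covers any mixture of calibrated scores and events. For an observable event $A$, the restriction $\Prob(X^*=1\mid A)\ge\rho$ has the form \eqref{eq:g} with $w_j=\1_A$ and $g_j=\rho\Prob(A)$. The restriction $\Prob(X^*=0\mid A)\ge\rho$ has that form with $w_j=1-\1_A$ and $g_j=\theta-(1-\rho)\Prob(A)$.
\end{remark}

\subsection{Named binary reporters}

Let $\Lambda_J=\Lambda(\{0,1\}^J)$, and let $C_S=\sum_{j\in S}w_j$ be the vote count of the models in $S$.

\begin{corollary}[When counts suffice]\label{cor:binary}
\textup{(i)} The inequalities
\begin{equation}\label{eq:counts}
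\sum_{j\in S}g_j(\theta)\le\sum_{r=1}^{|S|}\min\{\theta,\Prob(C_S\ge r)\},\qquad\emptyset\ne S\subseteq\{1,\dots,J\},
\end{equation}
characterize $\Theta$ for every binary panel if and only if $J\le3$.
\textup{(ii)} As $J\to\infty$, $|\Lambda_J|=2^{(1+o(1))J^2}$.
\end{corollary}

\begin{proof}
(i) Write $C_S$ as the sum of the indicators of the nested events $\{C_S\ge r\}$. Filling mass from the top maximizes every term at once, so \eqref{eq:counts} is the inequality for equal weights on $S$. Points tied by strictly positive weights are pairwise incomparable in the coordinatewise order. The only such pair in $\{0,1\}^2$ is $\{10,01\}$. The only such triples in $\{0,1\}^3$ are $\{100,010,001\}$ and $\{110,101,011\}$. Each forces equal weights, which settles $J\le3$. For $J\ge4$, the weight $(2,1,1,1,0,\dots,0)/5$ is critical, because it ties the affinely independent points $1000$, $0110$, $0101$, $0011$. Apply Theorem~\ref{thm:sharp}(ii).

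(ii) A critical weight is determined by $S$ and $|S|$ points of $\{0,1\}^S$, so $|\Lambda_J|\le2^{J^2+J}$. For the lower bound we use the theorem of \citet{Tikh}: an $n\times n$ matrix of independent uniform signs is singular with probability $(1/2+o(1))^n$.

Draw $y_0,\dots,y_J$ independently and uniformly from $\{0,1\}^J$. They are affinely dependent exactly when the matrix with rows $(1,2y_i-\1)$ is singular. Multiplying the rows by independent signs shows that this has probability $p_J=2^{-J+o(J)}$. If $y_1,\dots,y_J$ are affinely independent, let $K$ be the number of vertices of the cube on the hyperplane they span. Otherwise put $K=0$. Then $\E K\le2^Jp_J$ and $\Prob(K=0)\le p_J$. By Markov's inequality, for large $J$ at least half of the $2^{J^2}$ tuples $(y_1,\dots,y_J)$ have $0<K\le4\cdot2^Jp_J=2^{o(J)}$. A hyperplane with $K$ vertices is spanned by at most $K^J$ tuples. So there are at least $2^{J^2-o(J^2)}$ distinct spanned hyperplanes.

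Reflect coordinates to make the normal of such a hyperplane nonnegative, and scale it to lie in $\Delta$. The result is critical: the projections of the spanning points onto its support $S$ span a hyperplane of $\R^S$. Each weight arises from at most $2^J$ reflections and $2^J$ offsets. Dividing by $4^J$ completes the proof.
\end{proof}

\section{Sub-panels: $k$ models at a time}

Fix $k\ge1$ and suppose the analyst knows the law of $w_S=(w_j)_{j\in S}$ for every $S$ with $|S|\le k$. This is the population information available when each item is sent to $k$ randomly chosen models. Let $\Theta^S$ be the sharp set of the sub-panel $S$. The \emph{intersected} and \emph{pooled} sets are
\[
\Tint=\bigcap_{1\le|S|\le k}\Theta^S,\qquad\Tpool=\bigcup_Q\Theta(Q,a,b),
\]
where $Q$ ranges over the laws whose marginals of order at most $k$ agree with those of $P$. The pooled set is the sharp identified set for this information. Clearly $\Theta\subseteq\Tpool\subseteq\Tint$. For $k=1$ the last two sets coincide, since one-score decompositions with a common prevalence can be joined independently given $X^*$.

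\subsection{The exact cost of sub-panels}

Let $B_{k,x}$ be binomial with parameters $k$ and $x$. Define
\[
\kappa_k=\max_{x\in[0,1]}\E\Bigl(\frac{B_{k,x}}k-x\Bigr)_+,\qquad
e_k(t)=\min_{\deg q\le k}\ \max_{x\in[0,1]}\bigl||x-t|-q(x)\bigr|,
\]
where $q$ ranges over polynomials, and let $e_k=\max_{t\in[0,1]}e_k(t)$.

\begin{theorem}[Exact worst-case deficits]\label{thm:exact}
For every $k\ge1$,
\[
\sup_{\text{panels}}\ \sup_{\theta\in\Tint}D(\theta)=\kappa_k,\qquad
\sup_{\text{panels}}\ \sup_{\theta\in\Tpool}D(\theta)=e_k.
\]
The outer suprema run over all $J$. They are unchanged if restricted to exchangeable binary panels with $\Theta\ne\emptyset$.
\end{theorem}

\begin{proof}
\emph{Upper bound for intersection.} Let $G_k\subseteq\Delta$ consist of the weights whose entries are multiples of $1/k$. Each has support of size at most $k$, so $\Tint\subseteq\Theta_{G_k}$. Fix $\theta\in\Theta_{G_k}$ and $(\lambda,t)\in\Delta\times[0,1]$. Draw indices $j_1,\dots,j_k$ from $\lambda$, independently of each other and of $w$, and let $\widehat\lambda\in G_k$ be their empirical distribution. Averaging the inequality for $\widehat\lambda$ over the draws and using \eqref{eq:W},
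\[
\lambda'g(\theta)\le t\theta+\E(\widehat\lambda'w-t)_+\le t\theta+\E(\lambda'w-t)_++\E(\widehat\lambda'w-\lambda'w)_+ .
\]
Given $w$, the variables $w_{j_i}$ are independent, lie in $[0,1]$, and have mean $x=\lambda'w$. Replace each by a conditionally independent Bernoulli variable with mean $w_{j_i}$. By Jensen's inequality this cannot decrease the last expectation, and given $w$ the sum is now distributed as $B_{k,x}$. The last term is thus at most $\kappa_k$. By \eqref{eq:D},
\begin{equation}\label{eq:grid}
D(\theta)\le\kappa_k\quad\text{for all }\theta\in\Theta_{G_k}.
\end{equation}

\emph{Upper bound for pooling.} Since $(x-t)_+=(|x-t|+x-t)/2$, there is a polynomial $q_t$ of degree at most $k$ with $0\le q_t(x)-(x-t)_+\le e_k$ on $[0,1]$. Every monomial of $q_t(\lambda'w)$ involves at most $k$ scores. Its expectation is therefore the same under $P$ and under any admissible $Q$, and so is $g$. If $\theta\in\Theta(Q,a,b)$, then for all $(\lambda,t)$,
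\begin{equation}\label{eq:poly}
\lambda'g(\theta)\le t\theta+\E_Q\,q_t(\lambda'w)=t\theta+\E_P\,q_t(\lambda'w).
\end{equation}
The right side is at most $t\theta+\E_P(\lambda'w-t)_++e_k$. Hence $D(\theta)\le e_k$.

\emph{Lower bounds.} Take $t\in(0,1)$ and finitely supported laws $\mu,\nu$ on $[0,1]$ with a common mean $m\in(0,1)$ and with $\theta:=\nu((t,1])>0$. Under $P$, draw $T\sim\mu$ and then $J\ge k$ independent Bernoulli$(T)$ reports. Set $a_j=\E_\nu[T\mid T>t]$ and $b_j=1-m$. Because $a_j\ge m$, we have $g_j(u)=a_ju$ for all $u\in[0,1]$. In particular $0\in\Theta$ and $g_j(\theta)=t\theta+\E_\nu(T-t)_+$. The vote share $Z$ of the whole panel satisfies $\E(Z-T)_+=\frac12\E|Z-T|\le1/(4\sqrt J)$. Equal weights in \eqref{eq:D} give
\begin{equation}\label{eq:lower}
D(\theta)\ge\E_\nu(T-t)_+-\E_\mu(T-t)_+-\frac1{4\sqrt J}.
\end{equation}

For intersection, let $t$ be a maximizer in the definition of $\kappa_k$. Let $\mu$ be the point mass at $t$ and $\nu$ the law of $B_{k,t}/k$. For $|S|=k$, put $X^*=\1\{C_S/k>t\}$. This label has prevalence $\theta$, and by symmetry $\E[w_jX^*]=a_j\theta$ for $j\in S$. Thus $\theta\in\Tint$. The right side of \eqref{eq:lower} tends to $\kappa_k$ as $J\to\infty$.

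For pooling, let $t$ maximize $e_k(t)$; it lies in $(0,1)$. By Chebyshev's alternation theorem, the error of the best approximation to $|x-t|$ equals $\pm e_k$, with alternating signs, at $k+2$ points. The divided-difference coefficients at these points also alternate in sign, and they annihilate polynomials of degree at most $k$. Normalize their positive and negative parts to probability laws and name them, in the appropriate order, $\nu$ and $\mu$. These distinct laws share their first $k$ moments, and $\E_\nu|T-t|-\E_\mu|T-t|=2e_k$. Hence $\E_\nu(T-t)_+-\E_\mu(T-t)_+=e_k$, which also gives $\theta>0$ and $0<m<1$.

Let $Q$ be the Bernoulli mixture with $T\sim\nu$. Its marginals of order at most $k$ agree with those of $P$. Under $Q$, the label $X^*=\1\{T>t\}$ has prevalence $\theta$ and $\E[w_jX^*]=a_j\theta$ for all $j$. Thus $\theta\in\Tpool$, and the right side of \eqref{eq:lower} tends to $e_k$.
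\end{proof}

To evaluate $e_k$ we use two classical results. Jackson's theorem says that an $L$-Lipschitz function on $[-1,1]$ is uniformly within $\pi L/(2k+2)$ of a polynomial of degree at most $k$ \citep[Chapter~4]{Cheney}. \citet{Bernstein} showed that, for fixed $|c|<1$, the best such error for $|x-c|$ is asymptotic to $\beta\sqrt{1-c^2}/k$. Here $\beta=0.2801\ldots$ \citep{VC}.

\begin{corollary}[Pooling is strictly better]\label{cor:rates}
We have $\kappa_1=e_1=1/4$ and $e_k<\kappa_k$ for all $k\ge2$. Moreover,
\[
\kappa_k\le\frac1{4\sqrt k},\qquad e_k\le\frac{\pi}{4(k+1)},\qquad
\sqrt k\,\kappa_k\to\frac1{\sqrt{8\pi}},\qquad k\,e_k\to\frac\beta2 .
\]
In particular, for every $k\ge2$ there is a binary panel with $\Tpool\ne\Tint$.
\end{corollary}

\begin{proof}
For $k=1$, $\E(B_{1,x}-x)_+=x(1-x)$ and $e_1(t)=t(1-t)$. In general, put $q(x)=\E|B_{k,x}/k-t|$ and $r(x)=q(x)-|x-t|$. Then $0\le r\le2\kappa_k$, so the polynomial $q-\kappa_k$ shows that $e_k(t)\le\kappa_k$. The derivative $q'$ is an average of difference quotients of $|x-t|$, so $|q'|\le1$. Thus $r$ is nondecreasing on $[0,t]$ and nonincreasing on $[t,1]$. If $e_k(t)=\kappa_k$, then $q-\kappa_k$ is a best approximation, and $r-\kappa_k$ alternates between $\pm\kappa_k$ at $k+2$ points. The shape of $r$ allows at most three such points. Hence $e_k<\kappa_k$ for $k\ge2$.

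Next, $\E(B_{k,x}/k-x)_+\le\frac12\sqrt{x(1-x)/k}$. By the central limit theorem, $\sqrt k$ times the left side tends to $\sqrt{x(1-x)/(2\pi)}$, uniformly on compact subsets of $(0,1)$. These two facts give the claims about $\kappa_k$.

Rescaling Jackson's theorem to $[0,1]$ bounds $e_k$. Rescaling Bernstein's theorem shows that, for fixed $A,B>0$, the best error for $|x|$ on $[-A,B]$ is asymptotic to $\beta\sqrt{AB}/k$. Taking $t=1/2$ gives $\liminf ke_k\ge\beta/2$. For any integer $N\ge1$, each interval $[-t,1-t]$ lies in one of the intervals $[-(i+1)/N,1-i/N]$ with $0\le i<N$. Therefore $\limsup ke_k\le\beta(1+1/N)/2$. Let $N\to\infty$.
\end{proof}

\subsection{From deficits to prevalence bounds}

The panels in the last lower bound need not have a margin. We now show that the same two rates govern the endpoints of panels that do. Let $H^{\mathrm{int}}(k,s)$ be the supremum of $\dist(\theta,\Theta)$ over panels with margin $s$ and over $\theta\in\Tint$. Define $H^{\mathrm{pool}}(k,s)$ in the same way.

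We need moment-matched laws that are concentrated near the kink. The construction by divided differences on a thinned grid is in the spirit of \citet{Spalek}; \citet{Lin} also use localized moment matching.

\begin{lemma}[Localized moment matching]\label{lem:match}
There are absolute constants $c_0,C_0>0$ such that, for every $k\ge1$, two laws $\mu,\nu$ on $\{i/(8k):0\le i\le8k\}$ share their first $k$ moments and satisfy
\[
\E_\nu(T-\tfrac12)_+-\E_\mu(T-\tfrac12)_+\ge\frac{c_0}k,\qquad\E_\mu(T-\tfrac12)_+\le\frac{C_0}k .
\]
\end{lemma}

\begin{proof}
Put $R(x)=x\prod_{i=1}^k(1-x^2/(4i^2))$ and $\Pi(x)=(1-x^2)(1-x^2/9)R(x)$. The polynomial $\Pi$ has $2k+5$ simple integer roots. Give each root $x$ the weight $\omega(x)=1/\Pi'(x)$. By Lagrange interpolation, these weights annihilate polynomials of degree at most $2k+3$. Also $\omega(0)=1$.

For $1\le i\le k$ we have $|R'(\pm2i)|=(k+i)!\,(k-i)!/(k!)^2\ge1$, so
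\[
|\omega(\pm2i)|\le\frac9{|(4i^2-1)(4i^2-9)|}.
\]
The function $R$ truncates the product formula for $\frac2\pi\sin(\pi x/2)$, and the omitted factors lie in $(0,1]$ when $|x|\le3$. Thus $|R|\ge2/\pi$ at $\pm1$ and $\pm3$, which gives $|\omega|\le1$ at those points. It follows that $\sum_x(1+|x|)|\omega(x)|\le C_1$ for an absolute constant $C_1$.

Let $\phi(\tau)=\sum_x\omega(x)(x-\tau)_+$. Since the roots are integers, $\phi(-1)-2\phi(0)+\phi(1)=\omega(0)=1$. So $|\phi(\tau)|\ge1/4$ for some $\tau\in\{-1,0,1\}$. Replace $\omega$ by $-\omega$ if needed to make $\phi(\tau)\ge1/4$. The positive and negative parts of $\omega$ have a common mass, which lies in $[1,C_1]$. Normalize them, and let $\nu$ and $\mu$ be their respective images under $x\mapsto\frac12+(x-\tau)/(8k)$. These laws live on the stated grid because $|x-\tau|\le\max\{2k,3\}+1\le4k$. The inequalities hold with $c_0=1/(32C_1)$ and $C_0=C_1/8$.
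\end{proof}

\begin{theorem}[Worst-case endpoint errors]\label{thm:endpoints}
There is an absolute constant $c>0$ such that, for all $k\ge1$ and $0<s\le1/100$,
\begin{align*}
c\min\Bigl\{1,\frac1{s\sqrt k}\Bigr\}&\le H^{\mathrm{int}}(k,s)\le\frac{\kappa_k}{\kappa_k+s}\le\min\Bigl\{1,\frac1{s\sqrt k}\Bigr\},\\
c\min\Bigl\{1,\frac1{sk}\Bigr\}&\le H^{\mathrm{pool}}(k,s)\le\frac{e_k}{e_k+s}\le\min\Bigl\{1,\frac1{sk}\Bigr\}.
\end{align*}
The lower bounds hold already for exchangeable binary panels with $J=8k$.
\end{theorem}

\begin{proof}
The upper bounds combine Theorem~\ref{thm:exact}, Proposition~\ref{prop:dual}(iii), and Corollary~\ref{cor:rates}.

\emph{A common construction.} Let $J=8k$. An exchangeable binary law is determined by the law of its vote share $Z$. Given $\gamma\in(0,1/64]$ and a law $\mu$ on $\{0,1/J,\dots,1\}$, put $\rho=6s+4\gamma\le1/8$ and define $P_\mu$ by
\[
Z\sim\rho\,\delta_1+\tfrac12\delta_{1/2}+\tfrac18\mu+(\tfrac38-\rho)\,\delta_0 .
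\]
Then $\E Z\le1/2$, $\Prob(Z>1/2)\le1/4$, and $\Prob(Z\ge1/2)\ge1/2$. Write
\[
L=\E(Z-\tfrac12)_+=3s+2\gamma+\tfrac18\E_\mu(T-\tfrac12)_+\le\tfrac18 .
\]
By \eqref{eq:W}, the rearrangement function of $Z$ is at most $\theta/2+L$, with equality on $[1/4,1/2]$. Set $a_j=\frac12+\frac83(L+\gamma)\le\frac78$ and $b_j=\frac12$. Then $g_j(\theta)=a_j\theta$, and Proposition~\ref{prop:dual}(ii) gives
\[
D(\theta)\ge\tfrac83(L+\gamma)\theta-L,\quad\text{with equality on }[\tfrac14,\tfrac12].
\]
So $D(1/4)=(2\gamma-L)/3\le-s$, and the panel has margin $s$. The same display gives $\max\Theta\le\frac38L/(L+\gamma)$, and hence
\begin{equation}\label{eq:dist}
\dist(\tfrac38,\Theta)\ge\frac38\cdot\frac{\gamma}{3s+3\gamma+\frac18\E_\mu(T-\frac12)_+}.
\end{equation}
It remains to choose $(\mu,\gamma)$ so that $3/8$ lies in the relevant set. Note that $g_j(3/8)=3/16+L+\gamma$.

\emph{Intersection.} Take $\mu=\delta_0$ and $\gamma=1/(80\sqrt k)$, so that $L=\rho/2$. Fix $S$ with $|S|=k$ and put $V=C_S/k-1/2$. Let $\E_0$ denote expectation given $Z=1/2$. Under this conditioning $C_S$ is hypergeometric, $V$ is symmetric, and
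\[
\E_0V^2=\frac1{4k}\,\frac{J-k}{J-1}\ge\frac1{8k},\qquad\E_0V^4\le\frac3{16k^2}.
\]
The second bound holds because a convex function of a sample sum has no larger mean without replacement than with replacement \citep[Theorem~4]{Hoeffding}. H\"older's inequality yields $\E_0|V|\ge(\E_0V^2)^{3/2}/(\E_0V^4)^{1/2}\ge1/(10\sqrt k)$.

Let $\eta=1$ on $\{Z=1\}$, $\eta=\frac34-2\rho+\frac14\sign(V)$ on $\{Z=1/2\}$, and $\eta=0$ on $\{Z=0\}$. Then $0\le\eta\le1$ and $\E\eta=3/8$. By symmetry within $S$, for each $j\in S$,
\[
\E[w_j\eta]=\tfrac3{16}+\E[V\eta]=\tfrac3{16}+\tfrac\rho2+\tfrac18\E_0|V|\ge g_j(\tfrac38).
\]
Thus $3/8\in\Tint$, and \eqref{eq:dist} gives the first lower bound.

\emph{Pooling.} Take $\mu,\nu$ from Lemma~\ref{lem:match} and $\gamma=\min\{c_0/8,1/64\}/k$. Under an exchangeable binary law, the expected product of $r$ distinct reports is $\E\binom{JZ}{r}/\binom Jr$. These products for $r\le k$ determine the marginals of order at most $k$, which therefore agree under $P_\mu$ and $P_\nu$. Under $P_\nu$, the rearrangement function of $Z$ at $3/8$ equals $3/16+\E_{P_\nu}(Z-\frac12)_+\ge3/16+L+\gamma$. By Proposition~\ref{prop:dual}(ii), $3/8\in\Theta(P_\nu,a,b)\subseteq\Tpool$. Since $\E_\mu(T-\frac12)_+\le C_0/k$, inequality \eqref{eq:dist} gives the second lower bound.
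\end{proof}

\paragraph{Implication.} To guarantee a small endpoint error $\delta$ at margin $s$, intersection needs sub-panels of order $(s\delta)^{-2}$, while pooling needs order $(s\delta)^{-1}$. The moment inequalities \eqref{eq:poly} already attain the pooled guarantee. These are worst-case statements about population laws; we do not study the sample size needed to estimate the sub-panel marginals.

\section{Computation and inference}

\paragraph{How many inequalities does an approximation need?} Let $N(J,\varepsilon)$ be the smallest size of a family $\Lambda\subseteq\Delta$ such that $D\le\varepsilon$ on $\Theta_\Lambda$ for every binary panel of $J$ reporters. The grid $G_k$ is optimal up to a constant in the exponent, even among families with dense weights.

\begin{proposition}[Size of an approximate description]\label{prop:number}
There are absolute constants $c,C,\varepsilon_0>0$ such that, for $J^{-1/4}\le\varepsilon\le\varepsilon_0$,
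\[
J^{c/\varepsilon^2}\le N(J,\varepsilon)\le J^{C/\varepsilon^2}.
\]
\end{proposition}

\begin{proof}
For the upper bound, use \eqref{eq:grid} with $k=\lceil1/(16\varepsilon^2)\rceil$ and $|G_k|\le J^k$.

For the lower bound, let $m$ be the largest integer strictly below $1/(16\varepsilon^2)$. Then $200\le m\le\sqrt J$ if $\varepsilon_0$ is small. Given $S$ of size $m$, let the reports in $S$ be independent fair coins, and let all other reports equal one further independent fair coin. Set $a_j=\frac12+m^{-1/2}$ and $b_j=\frac12$, so that $g_j(\frac12)=\frac14+\frac1{2\sqrt m}$. Write $\lambda(A)=\sum_{j\in A}\lambda_j$ and $r_S(\lambda)^2=\sum_{j\in S}\lambda_j^2+\lambda(S^c)^2$.

The variable $2\lambda'w-1$ is a weighted sum of independent signs. Its variance is $r_S(\lambda)^2$ and its fourth moment is at most $3r_S(\lambda)^4$. By symmetry and H\"older's inequality,
\[
\frac{r_S(\lambda)}{4\sqrt3}\le W^+_\lambda(\tfrac12)-\tfrac14=\tfrac14\E|2\lambda'w-1|\le\frac{r_S(\lambda)}4 .
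\]
Equal weights on $S$ give $D(\frac12)\ge1/(4\sqrt m)>\varepsilon$. An admissible family must therefore contain a weight that rejects $\frac12$, and this weight satisfies $r_S(\lambda)<\sqrt{12/m}$. One weight cannot do so for two sets with $|S\cap S'|\le m/100$, since then
\[
1\le\lambda(S^c)+\lambda(S'^c)+\lambda(S\cap S')\le2\sqrt{12/m}+\sqrt{12/100}<1 .
\]
Put $\ell=\lceil m/100\rceil$. A given $m$-set shares $\ell$ or more elements with at most $\binom m\ell\binom{J-\ell}{m-\ell}$ sets of size $m$. Greedy selection thus produces at least
\[
\binom Jm\Big/\Bigl[\binom m\ell\binom{J-\ell}{m-\ell}\Bigr]\ge2^{-m}(J/m)^\ell\ge2^{-m}J^{m/200}
\]
sets with pairwise intersections of size at most $m/100$. Because $J\ge\varepsilon_0^{-4}$, the last expression is at least $J^{m/400}$ for small $\varepsilon_0$.
\end{proof}

\paragraph{Sampling uncertainty.} The number of critical weights is not an obstacle to inference. Suppose the full vector $w$ is observed for $n$ independent items, and let $\widehat D$ be the deficit at the empirical law, with $(a,b)$ held fixed. Each value $\widehat D(\theta)$ solves a linear program with $n+1$ variables. Standard empirical-process tools give the following bound, which does not involve the number of response patterns.

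\begin{proposition}[Confidence set]\label{prop:inference}
Let $\alpha\in(0,1)$, $r_n=4\sqrt{2\log(2J)/n}+\sqrt{2\log(2/\alpha)/n}$, and $\widehat\Theta=\{\theta:\widehat D(\theta)\le r_n\}$. With probability at least $1-\alpha$, we have $\Theta\subseteq\widehat\Theta\subseteq\{D\le2r_n\}$. On this event, if the panel has margin $s$, every point of $\widehat\Theta$ is within $2r_n/(2r_n+s)$ of $\Theta$.
\end{proposition}

\begin{proof}
Let $\xi$ be the largest absolute difference between the empirical and population means of $(\lambda'w-t)_+$ over $\Delta\times[0,1]$. This class contains each $w_j$, so \eqref{eq:g} and \eqref{eq:D} give $\sup_\theta|\widehat D-D|\le2\xi$. By symmetrization and contraction \citep[Chapter~11]{BLM}, each of the two one-sided suprema has mean at most
\[
\frac2n\,\E\sup_{\lambda,t}\sum_{i=1}^n\sigma_i(\lambda'w^{(i)}-t)\le2\sqrt{\frac{2\log(2J)}n},
\]
where the $\sigma_i$ are independent uniform signs. The last step is the sub-Gaussian maximal inequality over the $2J$ vertices of $\Delta\times[0,1]$. By the bounded-differences inequality, each supremum exceeds its mean by more than $\sqrt{\log(2/\alpha)/(2n)}$ with probability at most $\alpha/2$. So $2\xi\le r_n$ with probability at least $1-\alpha$. The final claim is Proposition~\ref{prop:dual}(iii).
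\end{proof}

\section{Illustrations}\label{sec:illustration}

\paragraph{A four-model panel.} Let $w$ be uniform on the six patterns
\[
0000,\quad1000,\quad0110,\quad0101,\quad0011,\quad1111,
\]
with $(a_1,b_1)=(1/2,5/6)$ and $a_j=b_j=2/3$ for $j\ge2$. These constants are exact when $\eta$ is $0$ at the first pattern, $1$ at the last, and $1/2$ elsewhere, so $1/2\in\Theta$. The one-score sets intersect in $[1/4,2/3]$. The fifteen inequalities \eqref{eq:counts} give $[2/5,3/5]$; the full count sets the lower endpoint and $S=\{1,2,3\}$ sets the upper one. The critical score $2w_1+w_2+w_3+w_4$ requires
\[
\max\{3\theta,\ \tfrac56+\tfrac43\theta\}\le2\theta+\tfrac12,
\]
whose only solution is $\theta=1/2$.

\paragraph{Toxicity classification.} In CRT's application the reporters are GPT-4 (1), GPT-4 Turbo (2), and Claude-2 (3). CRT find numerically that the joint linear program reproduces the marginal intersection $[0.497,0.707]$. By Corollary~\ref{cor:binary}, this can be checked by hand. Table~\ref{tab:toxicity} evaluates the seven inequalities at both endpoints, using their reported response law and plug-in constants. All seven hold, so the interval is sharp. Joint calibration adds nothing in these data, although the pair $\{1,3\}$ comes close to binding at the lower endpoint.

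\begin{table}[ht]
\centering\small
\caption{Slack in \eqref{eq:counts} in the toxicity application}\label{tab:toxicity}
\begin{tabular}{lccccccc}
\toprule
$S$ & $\{1\}$ & $\{2\}$ & $\{3\}$ & $\{1,2\}$ & $\{1,3\}$ & $\{2,3\}$ & $\{1,2,3\}$\\
\midrule
Lower endpoint & 0 & 0.076 & 0.069 & 0.028 & 0.017 & 0.082 & 0.055\\
Upper endpoint & 0 & 0.015 & 0.028 & 0.015 & 0.028 & 0.043 & 0.043\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The rearrangement characterization extends from one calibrated score to a whole panel, and the critical weights are exactly the ones it needs. With at most three binary reporters, subset counts are enough. With four or more, unequal weights can decide whether prevalence is point identified. When only sub-panels are observed, their distributions should be pooled before bounds are computed: this lowers the worst-case deficit from order $k^{-1/2}$ to order $k^{-1}$, and no valid bound based on the same information does better.

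\end{document}
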